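# Measuring confounding in multivariate linear models via the fine structure of the spectral measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzing and Schölkopf estimate how much of the regression of a target $Y$ on a $d$-dimensional predictor $\mathbf X$ is due to a hidden scalar common cause. They assume that the structure vectors spread evenly over the spectrum of the covariance matrix, and they smooth the spectral measure of the regression vector before fitting it. We ask what the smoothing throws away. We show that a confounder ties the individual weights of this measure to the spacings of nearby eigenvalues through a linear equation. For $d\to\infty$ the equation identifies the strength of confounding even if both structure vectors follow arbitrary unknown Lipschitz profiles over the spectrum. In this setting, purely causal and purely confounded models can have the same smoothed measure. Among simple ergodic local eigenvalue statistics with finite moments, the method has exactly one exception: the statistics of the Gaussian Orthogonal Ensemble.

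## 1 Introduction and general model

A regression coefficient describes the effect of an intervention only if hidden common causes can be neglected. Following Janzing and Schölkopf [7], consider
$$\mathbf X=\mathbf bZ+\mathbf E,\qquad Y=\langle\mathbf a,\mathbf X\rangle+cZ+E_Y .$$
Here $\mathbf a,\mathbf b\in\mathbb R^d$, the variables $\mathbf E,Z,E_Y$ are independent, and the hidden scalar $Z$ has unit variance. The covariance of $\mathbf X$ and the regression vector are
$$\Sigma_{\mathbf{XX}}=\Sigma_{\mathbf{EE}}+\mathbf b\mathbf b^T,\qquad \hat{\mathbf a}=\Sigma_{\mathbf{XX}}^{-1}\Sigma_{\mathbf XY}=\mathbf a+c\,\Sigma_{\mathbf{XX}}^{-1}\mathbf b .$$
The quantity to be estimated is the structural strength of confounding,
$$\beta=\frac{\|\hat{\mathbf a}-\mathbf a\|^2}{\|\mathbf a\|^2+\|\hat{\mathbf a}-\mathbf a\|^2}.$$

Let $\lambda_k,\phi_k$ be the eigenvalues and unit eigenvectors of $\Sigma_{\mathbf{XX}}$. The method of [7] examines the spectral measure $\sum_k\langle\hat{\mathbf a},\phi_k\rangle^2\delta_{\lambda_k}$. It postulates that $\mathbf a$ favours no part of the spectrum, so that any trend in the weights can be attributed to $Z$. The authors note that this can fail. They explain the bias in their optical experiment by a causal vector that favours large eigenvalues.

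Later work keeps the postulate. Liu and Chan [10] use the first moment of the measure. Janzing and Schölkopf [8] treat high-dimensional confounders, and Rendsburg et al. [13] make that estimator consistent for sample sizes proportional to $d$. Spectral deconfounding [5] assumes instead that $\mathbf a$ is sparse.

Is $\beta$ still identifiable if the causal vector may have *any* smooth trend over the spectrum? We show that it is, unless the eigenvalues of $\Sigma_{\mathbf{XX}}$ are locally distributed like those of the Gaussian Orthogonal Ensemble (GOE). Only second-order statistics are used. The eigenvectors of $\Sigma_{\mathbf{EE}}$ are arbitrary, and the confounder need not produce an outlying eigenvalue.

Section 2 explains the idea and defines the model. Section 3 states the results and the algorithm, and Section 4 contains the proofs.

## 2 Detecting confounders at the scale of eigenvalue spacings

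### 2.1 Intuitive idea and background

Look at a few consecutive eigenvalues of $\Sigma_{\mathbf{XX}}$. Every smooth trend is constant on this scale. The causal vector contributes weights that do not depend on how these eigenvalues are spaced, because it played no part in placing them.

The vector $\mathbf b$ did play a part. Its coordinates move the eigenvalues of $\Sigma_{\mathbf{EE}}$ by about one spacing, and the same coordinates determine its weights. A correlation between weights and spacings therefore indicates confounding. The difficulty is to calibrate this correlation without knowing the spacings of $\Sigma_{\mathbf{EE}}$.

It is known that rank-one perturbations of the GOE retain locally Gaussian eigenvector components [2]. It is also known that the bulk limit of the GOE, the $\mathrm{Sine}_1$ process, is invariant under random rank-one perturbations [12, 14]. This suggests that $\mathrm{Sine}_1$ is an exception. Our main task is to prove that there is no other. The last step uses a characterization of $\mathrm{Sine}_1$ by Bourgade and Huang [3].

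### 2.2 Defining the fine structure via magnified Cauchy transforms

Let $e_j$ denote the eigenvalues of $\Sigma_{\mathbf{EE}}$.

**Definition 1 (magnified transforms).** For $x\in\mathbb R$ put
$$p_j=d(e_j-x),\qquad y_k=d(\lambda_k-x),\qquad w_k=d\,\lambda_k^2\langle\hat{\mathbf a},\phi_k\rangle^2,$$
and for non-real $z$ define
$$s_d(z)=\sum_j\frac1{z-p_j},\qquad S_d(z)=\sum_k\frac1{z-y_k},\qquad W_d(z)=\sum_k\frac{w_k}{z-y_k}.$$

The functions $S_d$ and $W_d$ are observable, while $s_d$ is not. Convergence of such functions means locally uniform convergence on $\mathbb C\setminus\mathbb R$. This way of taking local limits follows Aizenman and Warzel [1].

**Definition 2 (locally regular noise).** Let the spectra of the matrices $(\Sigma^d_{\mathbf{EE}})$ lie in a compact interval $J\subset(0,\infty)$, and let their eigenvalue distributions converge weakly to an absolutely continuous measure $\mu$. Draw $x$ uniformly from $J$. The sequence is *locally regular* if $(x,s_d)$ converges in law to some $(x,s)$ and, conditionally on almost every $x$:

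1. $s$ is stationary and ergodic under real translations;
2. its poles have residue one;
3. $|s(i)|$ and the distance from $0$ to the nearest pole have finite moments of all orders.

Equally spaced eigenvalues give a randomly shifted lattice of poles. Independent eigenvalues with a bounded density, positive inside $J$, give a Poisson process. For random spectra it suffices that the convergence holds in probability, since one can pass to subsequences.

### 2.3 A generating model with unknown profiles

Let $(\Sigma^d_{\mathbf{EE}})$ be locally regular and let $c$ be fixed. Let $f\ge0$ and $h>0$ be locally Lipschitz functions on $(0,\infty)$. With independent standard Gaussian vectors $\alpha,\gamma\in\mathbb R^d$, set
$$\mathbf b=h(\Sigma_{\mathbf{EE}})^{1/2}\gamma/\sqrt d,\qquad \mathbf a=f(\Sigma_{\mathbf{XX}})^{1/2}\alpha/\sqrt d .$$
The observer knows none of $\Sigma_{\mathbf{EE}},f,h,c$. Constant profiles give the vectors of [7], up to scalar factors that tend to one and do not affect the limits below.

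We exclude the trivial case in which $c=0$ and $f$ vanishes on $J$. We have
$$\Sigma_{\mathbf{XX}}^{-1}\mathbf b=\Sigma_{\mathbf{EE}}^{-1}\mathbf b\,/\,(1+\langle\mathbf b,\Sigma_{\mathbf{EE}}^{-1}\mathbf b\rangle),$$
and $\mathbf a$ is asymptotically orthogonal to this vector. Concentration of Gaussian quadratic forms thus shows that $\|\hat{\mathbf a}\|^2$ and $\beta$ converge in probability to constants, with
$$\beta^\infty=1-\frac{\int f\,d\mu}{\lim\|\hat{\mathbf a}\|^2}.\tag{1}$$
By interlacing, $\mu$ is also the limiting eigenvalue distribution of $\Sigma_{\mathbf{XX}}$. It therefore suffices to find $f$.

## 3 Description of the method

### 3.1 A linear equation for the causal profile

We will see that $(S_d,W_d)$ has a limit $(S,W)$, whose poles we again call $y_k$. From now on, expectations of limit objects are conditional on $x$.

A *test function* $F$ is a smooth function, with polynomially bounded derivatives, of the real and imaginary parts of finitely many values $S^{(n)}(\zeta)$ with $\zeta\notin\mathbb R$. Its derivative $\partial_kF$ with respect to $y_k$ is defined by the chain rule and $\partial_kS(\zeta)=(\zeta-y_k)^{-2}$.

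For a function $V$ with residues $v_k$ at the points $y_k$, put
$$L^V_zF=\sum_k\frac{v_k\,\partial_kF}{z-y_k},\qquad \langle V\rangle=\mathbb E[F\,V(z)],$$
$$B[V]=\mathbb E\big[2L^V_zF+F\cdot\big(S(z)V(z)-V'(z)\big)\big].$$
Both $\langle V\rangle$ and $B[V]$ are linear in $V$ and depend on the pair $(F,z)$. Equations between them are meant to hold for all such pairs. Note that $B[1]=\langle S\rangle$.

**Theorem 1 (balance equation).** *The triple $(x,S_d,W_d)$ converges in law to some $(x,S,W)$. For every bounded continuous function of the triple, the average over $x\in J$ converges in probability to the limiting expectation. For almost every $x$ there are real numbers $k_1,k_2,k_3$ such that*
$$B[W]=A\,B[S]+k_1\langle W\rangle+k_2\langle S\rangle+k_3\langle1\rangle,\qquad A=x^2f(x).\tag{2}$$

Thus (2) is a linear system in four unknowns, and its coefficients can be read off from a single large pair $(\Sigma_{\mathbf{XX}},\Sigma_{\mathbf XY})$. The main result says when it can be solved for $A$. Throughout, $\mathrm{Sine}_1$ may be scaled to any intensity.

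**Theorem 2 (identifiability).** *For almost every $x$, either the poles of $S$ form a $\mathrm{Sine}_1$ process, or every real solution $(A,k_1,k_2,k_3)$ of the system (2) has $A=x^2f(x)$.*

*In particular, if the first case occurs only on a null set, then the law of $(x,S,W)$ determines $f$ on $J$, and (1) determines $\beta^\infty$.*

The condition concerns the observed matrix. It can also be checked on the noise. By interlacing, the numbers of poles of $s$ and $S$ in any interval differ by at most one. For $\mathrm{Sine}_1$, the variance of this number in an interval of length $R$ is asymptotic to $(2/\pi^2)\log R$ [11]. So every noise spectrum with different asymptotics is covered. This includes equally spaced eigenvalues (bounded variance) and independent eigenvalues (linear variance).

### 3.2 The exceptional statistics

**Theorem 3 (GOE statistics hide the confounder).**

*(i) For almost every $x$ at which the poles of $s$ form a $\mathrm{Sine}_1$ process, so do the poles of $S$. The residues of $W$ are then i.i.d. multiples of $\chi^2_1$ variables, independent of the poles, exactly as without confounding.*

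*(ii) Let $\Sigma_{\mathbf{EE}}=GG^T/d$ for a standard Gaussian $d\times2d$ matrix $G$, and let $h=1$. Let $\theta$ be an independent rotation-invariant vector with $\|\theta\|^2\sim\mathrm{Beta}(\frac d2,\frac{d+1}2)$. For every $d$, the models*
$$(\mathbf a,c)=(0,1)\qquad\text{and}\qquad(\mathbf a,c)=(\Sigma_{\mathbf{XX}}^{-1/2}\theta,\,0)$$
*give the same law of $(\Sigma_{\mathbf{XX}},\hat{\mathbf a})$.*

The first model in (ii) has $\beta=1$. The second has $\beta=0$ and asymptotically the profile $f(\lambda)=1/(2\lambda)$.

Now replace the Wishart matrix by one with independent eigenvalues drawn from the same Marchenko–Pastur law. The weak limit of the spectral measure of $\hat{\mathbf a}$ depends only on $(\mu,f,h,c)$, by the rank-one formula (5) below. So the two models still have the same weak limits, and no method based on these limits can separate them. Theorem 2 does separate them.

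### 3.3 Description of the algorithm

Enumerate the pairs $(F,z)$ in which all points have rational coordinates and the outer function of $F$ belongs to a fixed countable $C^1$-dense family of compactly supported smooth functions. By dominated convergence, these pairs impose the same constraints in (2) as all pairs do.

**Algorithm 1.** The input is $\Sigma_{\mathbf{XX}}$, $\Sigma_{\mathbf XY}$, the interval $J$, any bound $\bar f\ge\max_Jf$, and tuning parameters $m,r,K,\ell$.

1. Split $J$ into $2^\ell$ equal bins.
2. In each bin, estimate the five expectations in (2) for the first $m$ pairs. To do so, insert $S_d,W_d$ into the integrands, clip real and imaginary parts to $[-K,K]$, and average over $x$ in the bin.
3. Fit the four real unknowns by least squares with ridge penalty $r$.
4. Divide the fitted $A$ by the squared midpoint of the bin and clip to $[0,\bar f]$. This defines a step function $\hat f$, which we set to zero outside $J$.
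5. Output $\hat\beta=1-\sum_k\hat f(\lambda_k)\big/\big(d\|\hat{\mathbf a}\|^2\big)$.

**Corollary 1 (consistency).** *If the $\mathrm{Sine}_1$ case occurs only on a null set, then*
$$\lim_{m\to\infty}\ \lim_{r\to0}\ \lim_{K\to\infty}\ \lim_{\ell\to\infty}\ \lim_{d\to\infty}\hat\beta=\beta^\infty,$$
*where the innermost limit is in probability. The same holds with empirical covariances from $n$ Gaussian samples, provided $\operatorname{Var}E_Y$ is bounded and $n/(d^2\log^4d)\to\infty$.*

## 4 Proofs of asymptotic statements

We first collect some standard facts. Let $V$ be a meromorphic function that is real on $\mathbb R$ and maps the upper half-plane into the lower one. Its poles $y_k$ are real and its residues $v_k$ are positive. The Herglotz representation gives
$$|V(z)|\le C|V(i)|/|\operatorname{Im}z|\quad\text{on bounded sets.}\tag{3}$$

Suppose that $V$ is stationary and $V(i)$ has all moments. On the upper half-plane, $\mathbb EV(z)$ is analytic and translation invariant, so it equals a constant $V_\infty$. This excludes a linear term in the representation. Hence
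$$V(z)-V(\zeta)=\sum_k\Big(\frac{v_k}{z-y_k}-\frac{v_k}{\zeta-y_k}\Big),\qquad \sum_k\frac{v_k}{|z-y_k|^2}=\frac{|\operatorname{Im}V(z)|}{|\operatorname{Im}z|},\tag{4}$$
and $-\operatorname{Im}V_\infty/\pi$ is the mean sum of residues per unit length.

By Smirnov's theorem, $V(iT)$ is a Poisson average of the values $V(t+i)$ when $T>1$. It is therefore bounded in every $L^q$, $q<\infty$. If $V$ is ergodic, the mean ergodic theorem gives $V(iT)\to V_\infty$ in these spaces. In that case $V$ is determined by $V_\infty$ together with its poles and residues.

Finally, suppose finite sums $V_d$ converge to such a $V$. Then their measures $\sum v_k\delta_{y_k}$ converge vaguely. The tails of $\sum v_k/(1+y_k^2)$ are uniformly small, because $\operatorname{Im}V_d(i)\to\operatorname{Im}V(i)$.

### 4.1 Proof of Theorem 1

Let $\gamma_j$ be the coordinates of $\gamma$ in the eigenbasis of $\Sigma_{\mathbf{EE}}$. Put $u_k=d\langle\mathbf b,\phi_k\rangle^2$ and
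$$D_d(z)=1-\sum_j\frac{h(e_j)\gamma_j^2}{z-p_j}.$$
This is the ratio of the characteristic polynomials of $\Sigma_{\mathbf{XX}}$ and $\Sigma_{\mathbf{EE}}$ at $x+z/d$. Together with the Sherman–Morrison formula, this gives
$$S_d=s_d+\frac{D_d'}{D_d},\qquad U_d:=\frac1{D_d}=1+\sum_k\frac{u_k}{z-y_k}.\tag{5}$$

**Lemma 1 (local limit).** *The convergence claims of Theorem 1 hold, jointly with $U_d\to U$. For almost every $x$, the pair $(S,U)$ is stationary and ergodic, the poles of $S$ have residue one, and $S(i),U(i),W(i)$ have all moments. Moreover, for a real constant $\kappa'$,*
$$\mathbb E[W\mid S,U]=x^2f(x)\,S+c^2U+\kappa'.\tag{6}$$

**Proof:** By Skorokhod's representation we may condition on a convergent sequence $(x_d,s_d)\to(x,s)$. Label the poles starting from the origin, and write
$$D_d=1-\sum_j\frac{h(e_j)-h(x_d)}{z-p_j}-h(x_d)s_d-\sum_j\frac{h(e_j)(\gamma_j^2-1)}{z-p_j}.$$
The first sum converges to $\int\frac{h(e)-h(x)}{x-e}\,d\mu(e)$, since $h$ is Lipschitz and $\mu$ has no atoms. The tails of the last sum have uniformly small variance. Thus $D_d$ converges in probability to
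$$D(z)=\kappa-h(x)\Big(s(z)+\sum_j\frac{\gamma_j^2-1}{z-p_j}\Big),\qquad\kappa=\kappa(x)\in\mathbb R.\tag{7}$$
The convergence is locally uniform, as always for Herglotz functions.

It follows that $S_d\to S=s+D'/D$ and $U_d\to U=1/D$. The poles of these functions are the zeros of $D$, and there is one simple zero between any two consecutive $p_j$.

The pair $(S,U)$ is an equivariant function of an ergodic point process with i.i.d. marks. It is therefore ergodic: under the Palm measure, the marked process is the product of an ergodic shift and a Bernoulli shift.

For the moments, note that $|D'(i)|\le\operatorname{Im}D(i)$, so $|S(i)|\le|s(i)|+1$. If $R_N$ is the distance to the $N$th nearest pole of $s$, then
$$|U(i)|\le\frac1{\operatorname{Im}D(i)}\le\frac{1+R_N^2}{h(x)\,\chi_N^2}.\tag{8}$$
Each $R_N$ has all moments, by stationarity and Definition 2. Taking $N$ large gives any desired moment of $U(i)$.

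Choose the signs of the $\phi_k$ so that $\langle\mathbf b,\phi_k\rangle\ge0$. Then
$$w_k=\big(A_k^{1/2}\alpha_k+c\,u_k^{1/2}\big)^2,\qquad A_k=\lambda_k^2f(\lambda_k),$$
where the $\alpha_k$ are independent standard Gaussians given $\gamma$. So $w_k-A_k-c^2u_k$ are conditionally independent and centered, with variances $2A_k^2+4c^2A_ku_k$.

Decomposing $W_d$ in the same way as $D_d$ gives the limit
$$W=x^2f(x)\,S+c^2U+\kappa'+\sum_k\frac{w_k-x^2f(x)-c^2u_k}{z-y_k}.$$
This proves (6). The last sum has all moments, by (4) and the equivalence of moments for Gaussian polynomials of degree two.

Now take two independent locations $x,x'$. Up to an arbitrarily small error, the two constructions use finitely many Gaussians each, and these sets are disjoint for large $d$. The limits are therefore independent. Hence the variance of the average over $x$ of a bounded continuous function tends to zero. $\Box$

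**Lemma 2 (integration by parts).** *We have*
$$h(x)\,B[U]=\kappa\langle U\rangle-\langle1\rangle.\tag{9}$$

**Proof:** Fix $d$ and $x$, and drop the index $d$. On the space of $\gamma$, consider the complex vector field
$$\mathcal X_j=\frac{\gamma_j}{(z-p_j)D(z)}.$$
Its divergence is $s/D+2D'/D^2=SU-U'$, evaluated at $z$. Partial fractions give
$$\mathcal X\log D(\zeta)=-2\,\frac{U(z)-U(\zeta)}{\zeta-z}=-2\sum_k\frac{u_k}{(z-y_k)(\zeta-y_k)}.$$
Differentiating in $\zeta$ yields $\mathcal XS(\zeta)=2L_z^US(\zeta)$, and so $\mathcal XF=2L_z^UF$. Gaussian integration by parts now reads
$$\mathbb E\big[2L_z^UF+F(SU-U')\big]=\mathbb E\Big[F\,U(z)\sum_j\frac{\gamma_j^2}{z-p_j}\Big].$$

Along a convergent sequence $(x_d,s_d)$, the bounds in Lemma 1 hold uniformly for large $d$. We may thus pass to the limit. By (7), the last sum tends to $(\kappa-D(z))/h(x)$. Integrating over $s$ gives (9). $\Box$

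By (6) we have
$$B[W]=x^2f(x)B[S]+c^2B[U]+\kappa'\langle S\rangle,\qquad c^2\langle U\rangle=\langle W\rangle-x^2f(x)\langle S\rangle-\kappa'\langle1\rangle.$$
Inserting (9) proves (2). $\Box$

### 4.2 Proof of Theorem 2

We use the following result.

**Theorem (Bourgade and Huang [3, Theorem 1.5], orthogonal case).** *Let $\mathfrak s$ be a random Nevanlinna function whose representing measure is a point configuration and whose values have all moments. Suppose that for all $N\ge0$ and all non-real $z,\zeta_1,\dots,\zeta_N$,*
$$\mathbb E\Big[\big(\mathfrak s'(z)+\mathfrak s(z)^2+1\big)\prod_j\mathfrak s(\zeta_j)+2\sum_j\partial_{\zeta_j}\frac{\mathfrak s(z)-\mathfrak s(\zeta_j)}{z-\zeta_j}\prod_{l\ne j}\mathfrak s(\zeta_l)\Big]=0.\tag{10}$$
*Then the poles of $\mathfrak s$ form a $\mathrm{Sine}_1$ process.*

Suppose (2) has two solutions with different values of $A$. Subtracting them and using (6), we find a real linear combination $M$ of $U$, $S$ and $1$ such that
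$$B[S]+2\langle M\rangle=0.\tag{11}$$
By (9) and (11), there are then real constants $r_1,r_2,r_3$ with
$$B[M]+r_1\langle M\rangle+r_2\langle S\rangle+r_3\langle1\rangle=0.\tag{12}$$

Let $\xi_k$ be the residues of $M$. Equation (11) says that the poles behave like GOE eigenvalues under an additional force $\xi_k$. We will show that this force is divergence-free, and then that it is constant. Write $L_z=L_z^S$, and let $\rho>0$ be the intensity of the poles.

**Step 1: the force is divergence-free.** We claim that every test function satisfies
$$\mathbb E\sum_k\xi_k\,\partial_kF=0.\tag{13}$$

Apply (11) to the test function $F\cdot(S(z)+r_1)$, using $2L_zS(z)=S''(z)$. Also differentiate (11) in $z$. This gives
$$2\,\mathbb E[FM(S+r_1)]=-\mathbb E\big[2(S+r_1)L_zF+FS''+F(S+r_1)(S^2-S')\big],$$
$$2\,\mathbb E[FM']=-\mathbb E\big[2\partial_zL_zF+F(2SS'-S'')\big].$$
Inserting both into (12), we obtain
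$$4\,\mathbb EL_z^MF=\mathbb E\big[2(S(z)+r_1)L_zF-2\partial_zL_zF+F\,Q(z)\big],\tag{14}$$
where
$$Q=2S''-2SS'+(S+r_1)(S^2-S')-2r_2S-2r_3.$$

Take $z=iT$ with $T\ge1$ and $F=\overline{Q(iT)}$. This choice is borrowed from the derivation of local laws from loop equations [4]. By (4),
$$|\partial_kF|\le\frac{C(1+|S(iT)|)^2}{|iT-y_k|^2},\qquad \sum_k\frac{1+|\xi_k|}{|iT-y_k|^3}\le\frac{C\big(|S(iT)|+|U(iT)|\big)}{T^2}.$$
Hence (14) gives $\mathbb E|Q(iT)|^2\le C/T^2$.

Now fix any test function $F$, multiply (14) by $z=iT$, and let $T\to\infty$. Since $|z/(z-y_k)|\le1$, dominated convergence applies.

- The left side tends to $4\,\mathbb E\sum_k\xi_k\partial_kF$.
- The first term on the right tends to $2(S_\infty+r_1)\,\mathbb E\sum_k\partial_kF$, which vanishes by stationarity.
- The second term tends to zero.
- The third term is bounded by $C\|F\|_2$.

Therefore $|\mathbb E\sum_k\xi_k\partial_kF|\le C\|F\|_2$, with $C$ independent of $F$. The left side does not change if $F$ is replaced by a convex combination of translates of $F-\mathbb EF$. By ergodicity, such combinations have arbitrarily small $L^2$ norm. This proves (13).

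**Step 2: localization.** Let $\Phi_k=\lim_{z\to y_k}\big(S(z)-\frac1{z-y_k}\big)$ and $\sigma_k=\Phi_k+\xi_k$. The principal part of $S^2-S'+2M$ at $y_k$ is
$$\frac2{(z-y_k)^2}+\frac{2\sigma_k}{z-y_k}.$$

For $\varphi\in C_c^\infty(\mathbb R)$, choose a compactly supported extension $\tilde\varphi$ such that $\bar\partial\tilde\varphi$ vanishes to high order on $\mathbb R$. Integrate (11) against $\bar\partial\tilde\varphi(z)$, which (3) permits. The Cauchy–Pompeiu formula gives
$$\mathbb E\sum_k\Big[\varphi(y_k)\partial_kF+F\big(\varphi'(y_k)+\varphi(y_k)\sigma_k\big)\Big]=0.\tag{15}$$
It also shows that $\sum_k\varphi(y_k)\sigma_k$ has all moments.

For $\psi\in C_c^\infty(\mathbb R)$, the same formula writes $\sum_k\psi(y_k)$ as an integral of $S$. Riemann sums approximate this integral with error $o(1)|S(i)|$, and its derivative $\partial_k$ with error $o(1)/(1+y_k^2)$. Hence (13) and (15) extend to *cylinder functions*, that is, smooth functions of finitely many such linear statistics with polynomially bounded derivatives.

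**Step 3: the poles repel.** Let $\vartheta$ be smooth, even and nonincreasing on $[0,\infty)$, with $\vartheta=1$ on $[-1,1]$ and $\vartheta=0$ outside $(-2,2)$. For $\delta\le1/4$ put
$$F_\delta=1-\vartheta\Big(\sum_k\vartheta(y_k/\delta)\Big),\qquad P(\delta)=\mathbb EF_\delta.$$
Then $F_\delta$ vanishes unless $(-2\delta,2\delta)$ contains at least two poles. It equals one if $[-\delta,\delta]$ does.

Choose $\varphi\in C_c^\infty(-1,1)$ with $\varphi(y)=y$ on $[-2\delta,2\delta]$, $|\varphi|\le C\delta$ and $\varphi'\ge-C\delta$. Then $\sum_k\varphi(y_k)\partial_kF_\delta=-\delta\,\partial_\delta F_\delta$.

By (4), the number $\mathcal N$ of poles in $[-2,2]$ is $O(|S(i)|)$, and for $|y_k|\le1$,
$$\Phi_k=\sum_{l\ne k,\ |y_l|\le2}\frac1{y_k-y_l}+O(|S(i)|).\tag{16}$$
Symmetrizing turns the contribution of these sums to $\sum_k\varphi(y_k)\Phi_k$ into a sum of difference quotients of $\varphi$ over pairs of poles.

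On $\{F_\delta>0\}$, two of the values $\varphi'(y_k)$ and one difference quotient equal $1$. All others are at least $-C\delta$. On this event, therefore,
$$\sum_k\big(\varphi'(y_k)+\varphi(y_k)\sigma_k\big)\ge3-\delta\mathcal R,$$
where $\mathcal R$ has all moments and does not depend on $\delta$.

Now (15) and Hölder's inequality give $\delta P'\ge3P-C\delta P^{3/4}$. Wherever $P>0$, this means
$$\big(\delta^{-3/4}P^{1/4}\big)'\ge-C\delta^{-3/4}.$$
Since $P$ is nondecreasing, integration up to $1/4$ yields $P(\delta)\le C\delta^3$.

Let $\mathbb P_0$ be the Palm measure, with the poles labelled increasingly and $y_0=0$. It is invariant under moving the origin to any $y_k$. Let $g_k=y_k-y_{k-1}$ be the gaps. Campbell's formula gives
$$\rho\,\delta\,\mathbb P_0(g_1<\delta)\le\mathbb E[\mathcal NF_\delta]\le CP(\delta)^{5/6},$$
and hence
$$\mathbb P_0(g_1<\delta)\le C\delta^{3/2}.\tag{17}$$
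Campbell's formula, (3) and (4) also show that $S(i)$ and $\xi_0$ have all moments under $\mathbb P_0$, and that $S(iT)\to S_\infty$ in $L^2(\mathbb P_0)$. By (16) and (17), both $\Phi_0$ and $\sigma_0$ lie in $L^{4/3}(\mathbb P_0)$.

**Step 4: equations for the gaps.** Let $G$ be a smooth function of finitely many gaps with bounded gradient. We claim that
$$\mathbb E_0[\partial_kG+G\sigma_k]=0\quad\text{for every $k$, if $G$ is bounded,}\tag{18}$$
$$\mathbb E_0\sum_k\xi_k\,\partial_kG=0.\tag{19}$$

To prove (18), take $F=\exp(i\sum_l\psi(y_l))$ in (15) and replace $\varphi$ by $\varphi e^{-i\psi}$. Let $\omega_k$ be the configuration with $y_k$ removed. The terms containing $\psi'$ cancel, leaving
$$\mathbb E\sum_kF(\omega_k)\big(\varphi'(y_k)+\varphi(y_k)\sigma_k\big)=0.$$
Characteristic functionals determine finite signed measures, so this holds for all bounded measurable $F$.

By mollification in $y$, we may then replace $\varphi(y)F(\omega)$ by any bounded measurable $H(y;\omega)$ that vanishes for $|y|>1$ and has a bounded continuous $y$-derivative. Take
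$$H=\chi(y)\,G\cdot(1-\vartheta(g_0/\delta))(1-\vartheta(g_1/\delta)),$$
where the gaps are numbered from the point $y$, and $\chi\in C_c^\infty(-1,1)$ has integral one.

In Campbell's formula, the term containing $\chi'$ vanishes. Derivatives of the cutoffs contribute $O(\delta^{1/2})$ by (17). Letting $\delta\to0$ gives (18) for $k=0$, and shifting the origin gives it for all $k$.

To prove (19), it suffices by truncation and a shift to treat compactly supported $G(g_1,\dots,g_N)$. By Campbell's formula, (19) is then (13) for
$$F=\sum_j\chi(y_j)\,G(g_{j+1},\dots,g_{j+N}).$$
This $F$ depends only on the poles in a bounded interval. It is smooth where the poles are distinct, and Lipschitz with a constant polynomial in their number.

We approximate $F$ by cylinder functions as follows.

1. Average $F$ over independent small displacements of the poles, with a smooth compactly supported density. By inclusion–exclusion, the result equals $\sum_n\sum_{k_1<\dots<k_n}\varphi_n(y_{k_1},\dots,y_{k_n})$ with symmetric $\varphi_n\in C_c^\infty(\mathbb R^n)$.
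2. Multiply by $\vartheta(\sum_k\psi(y_k)/n_0)$, where $\psi\ge0$ equals one on the relevant interval. Only the terms with $n\le2n_0$ remain.
3. Approximate these $\varphi_n$ in $C^1$ by sums of tensor products. This produces cylinder functions.

Removing the approximations in reverse order, by dominated convergence, proves (19).

**Step 5: the force is constant.** Under $\mathbb P_0$, the function $S$ is determined by the gaps, and hence so is $\Phi_k$. Replace each $\xi_k$ by its conditional expectation given all gaps. This preserves (18) and (19).

We test (19) first against the entropy and then against the energy, in the spirit of the entropy method for infinite particle systems [6].

Let $g=(g_1,\dots,g_N)$ and $\tau_j=\sigma_j+\dots+\sigma_N$. Summing (18) over $j\le k\le N$ gives
$$\mathbb E_0[\partial G/\partial g_j]=-\mathbb E_0[G(g)\tau_j]\quad(1\le j\le N),\qquad\mathbb E_0[\tau_0\mid g]=0.$$

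Let $\eta$ be an independent vector of i.i.d. logistic variables, and let $q_\epsilon$ be the density of $g^\epsilon=g+\epsilon\eta$. Then $\nabla\log q_\epsilon$ is bounded. Applying the last display to the convolution kernel shows that
$$(\partial_j\log q_\epsilon)(g^\epsilon)=\mathbb E_0[\tau_j\mid g^\epsilon].$$
Equation (19) with $G(g)=\mathbb E_\eta\log q_\epsilon(g+\epsilon\eta)$ therefore reads
$$\sum_{j=1}^N\mathbb E_0\big[(\xi_j-\xi_{j-1})\,\mathbb E_0[\tau_j\mid g^\epsilon]\big]=0.$$

As $\epsilon\to0$, the conditional expectations converge in $L^{4/3}$ to $\mathbb E_0[\tau_j\mid g]$. This is clear when the latter is a Lipschitz function of $g$, and it follows in general by density. Summation by parts then gives
$$\sum_{k=0}^N\mathbb E_0\big[\xi_k\,\mathbb E_0[\sigma_k\mid g_1,\dots,g_N]\big]=0.$$
The terms are uniformly bounded. By martingale convergence, the $k$th term tends to $\mathbb E_0[\xi_0\sigma_0]$ when both $k$ and $N-k$ tend to infinity. Dividing by $N$ yields $\mathbb E_0[\xi_0\sigma_0]=0$. Since (18) also gives $\mathbb E_0\sigma_0=0$, we have
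$$\operatorname{Cov}_0(\xi_0,\Phi_0+\xi_0)=0.\tag{20}$$

For the energy, let $\Lambda(t)=\frac12\log\frac{t^2}{t^2+T^2}$. Equation (19) applies to $G=\Lambda(g_1+\dots+g_l)$: replace the numerator by $t^2+\delta^2$ and use (17) to let $\delta\to0$. Shifting the origin in the term containing $\xi_l$, and using that $\Lambda'$ is odd, we obtain
$$\mathbb E_0\big[\xi_0\big(\Lambda'(y_l)+\Lambda'(y_{-l})\big)\big]=0.$$

By (4) we have $\sum_{l\ne0}\Lambda'(y_l)=\operatorname{Re}S(iT)-\Phi_0$. For $T\ge1$, the sum of the absolute values is at most $T^2|S(i)|/\min(g_0,g_1)$. We may thus sum over $l$ and then let $T\to\infty$, which gives
$$\mathbb E_0[\xi_0\Phi_0]=\mathbb E_0[\xi_0]\operatorname{Re}S_\infty.$$
Equation (19) holds trivially when all $\xi_k$ are replaced by $1$, so the same computation gives $\mathbb E_0\Phi_0=\operatorname{Re}S_\infty$. Hence $\operatorname{Cov}_0(\xi_0,\Phi_0)=0$, and (20) implies $\operatorname{Var}_0\xi_0=0$.

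**Step 6: the loop equations.** We have shown that the residues of $M$ have a constant conditional mean $t$ given $S$. By (4), the difference $\mathbb E[M(z)\mid S]-tS(z)$ does not depend on $z$. It is real and translation invariant, hence constant by ergodicity.

With $\tilde S=S+t$, equation (11) becomes
$$\mathbb E\big[2L_zF+F\big(\tilde S(z)^2-\tilde S'(z)+C_0\big)\big]=0$$
for a real constant $C_0$. Taking $F=1$ and $z=iT$ with $T\to\infty$ gives $(S_\infty+t)^2=-C_0$. Since $\operatorname{Im}S_\infty=-\pi\rho\ne0$, this forces $C_0=\pi^2\rho^2$.

The function $\mathfrak s(z)=-\tilde S(z/(\pi\rho))/(\pi\rho)$ thus satisfies (10). By the theorem of Bourgade and Huang, the poles of $S$ form a $\mathrm{Sine}_1$ process. This proves the dichotomy. The second statement of Theorem 2 follows because $f$ is continuous. $\Box$

### 4.3 Proof of Theorem 3

(i) We use the circular-ensemble argument of Najnudel and Virág [12], keeping track of the weights. Normalize (7) to
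$$H=\frac{D-\operatorname{Re}\mathbb ED(i)}{\pi\rho\,h(x)},$$
so that $H(iT)\to i$. We claim that the law of $H$ is invariant under the automorphisms of the upper half-plane that fix $i$.

Let $\nu_N$ be the probability measure whose atoms $e^{2\pi i\rho p_j/N}$ follow the circular orthogonal ensemble of size $N$, with weights $\gamma_j^2/\sum_l\gamma_l^2$. Put
$$H_N(z)=i\int\frac{v+e^{2\pi i\rho z/N}}{v-e^{2\pi i\rho z/N}}\,d\nu_N(v)=\frac{\sum_j\gamma_j^2\cot\big(\pi\rho(p_j-z)/N\big)}{\sum_j\gamma_j^2}.$$
The Verblunsky coefficients of $\nu_N$ are independent and rotation invariant [9]. Multiplying all of them by a phase multiplies $(H_N-i)/(H_N+i)$ by that phase [12, Section 2]. So $H_N$ has the claimed invariance.

The points $p_j$ converge to $\mathrm{Sine}_1$. Hence $H_N-H_N(iT)$ converges in law to $H-H(iT)$, since the summands decay quadratically and the intensity is constant.

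The form factor of the circular orthogonal ensemble is at most $2N$ [11], so $\mathbb E|\int v^k\,d\nu_N|^2\le C/N$ for $k\ge1$. These moments of $\nu_N$ are orthogonal by rotation invariance. Expanding $H_N$ in a power series therefore gives $\mathbb E|H_N(iT)-i|^2\le C/T$. Thus $H_N\to H$ in law, which proves the claim.

Every automorphism of the upper half-plane is one that fixes $i$, followed by an increasing real affine map. So $-U=-1/D$ has the law of an affine image of $H$. Its poles form a $\mathrm{Sine}_1$ process, and the $u_k$ are independent copies of $\bar u\chi_1^2$ for a constant $\bar u$. Since $\alpha_k$ is symmetric, $w_k$ has the law of $(x^2f(x)+c^2\bar u)\chi_1^2$.

(ii) Let $\tilde G=(G,\gamma)$, so that $\Sigma_{\mathbf{XX}}=\tilde G\tilde G^T/d$. The matrix $(\tilde G\tilde G^T)^{-1/2}\tilde G$ is uniformly distributed among matrices with orthonormal rows, and it is independent of $\tilde G\tilde G^T$. Its last column is $\Sigma_{\mathbf{XX}}^{-1/2}\mathbf b$.

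This column has the law of the first $d$ coordinates of a uniform unit vector in $\mathbb R^{2d+1}$, which is the law of $\theta$. Hence $(\Sigma_{\mathbf{XX}},\Sigma_{\mathbf{XX}}^{-1}\mathbf b)$ and $(\Sigma_{\mathbf{XX}},\Sigma_{\mathbf{XX}}^{-1/2}\theta)$ have the same law. $\Box$

### 4.4 Proof of Corollary 1

The integrands in (2) are continuous functions of $(S,W)$, because
$$L^V_zS(\zeta)=-\partial_\zeta\frac{V(z)-V(\zeta)}{\zeta-z}.$$
By Theorem 1, the clipped bin averages converge as $d\to\infty$. Letting $\ell\to\infty$ and then $K\to\infty$ turns them into the expectations in (2), for almost every $x$.

As $r\to0$, the fit converges to the solution of minimal norm of the first $m$ equations. The solution sets are decreasing nonempty affine subspaces of $\mathbb R^4$, so they are eventually constant in $m$. From then on, Theorem 2 gives $A=x^2f(x)$. Bounded convergence, the absolute continuity of $\mu$, and (1) finish the population case.

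For empirical covariances, let $\Delta$ and $\Delta'$ be the errors in $\Sigma_{\mathbf{XX}}$ and $\Sigma_{\mathbf XY}$. Put $\mathcal G=(x+z/d-\Sigma_{\mathbf{XX}})^{-1}$ and $\Gamma=|\mathcal G|^{1/2}$. Integration over $x$ shows that
$$\operatorname{tr}\Gamma^2=O_P(d\log d),\qquad\|\Gamma\Sigma_{\mathbf XY}\|^2=O_P(\log d).$$
In the eigenbasis of $\Sigma_{\mathbf{XX}}$, all entries of $\Delta$ and $\Delta'$ have conditional mean square $O_P(1/n)$, uniformly. Hence
$$\|\Gamma\Delta\Gamma\|_{\mathrm F}=O_P(d\log d/\sqrt n),\qquad\|\Gamma\Delta'\|^2=O_P(d\log d/n).$$

By the Neumann series, the empirical resolvent equals $\mathcal G+\Gamma\Theta\Gamma$ with $\|\Theta\|=O_P(d\log d/\sqrt n)$. Since $S_d=\operatorname{tr}\mathcal G/d$ and $W_d=\Sigma_{\mathbf XY}^T\mathcal G\,\Sigma_{\mathbf XY}$, both change by $O_P(d\log^2d/\sqrt n)=o_P(1)$. The limits of the bin averages are thus unchanged. So are the limits of $\|\hat{\mathbf a}\|$ and of the eigenvalue distribution, because $n/d\to\infty$. $\Box$

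## 5 Discussion

The postulate of generic orientation has two parts. It says that the structure vectors have no trend over the spectrum, and that they do not distinguish between neighbouring eigenvectors. Theorem 2 shows that the second part alone can identify the strength of confounding. The exceptional case is visible in the eigenvalues of $\Sigma_{\mathbf{XX}}$.

The two approaches complement each other. Dense random mixing typically produces GOE statistics, and Theorem 3 shows that an assumption on the profile is then needed. For the other locally regular spectra, the fine structure recovers the profile, so the assumption of a flat profile becomes testable.

The results are asymptotic. We have proved no rate of convergence, given no data-driven choice of the tuning parameters, and run no experiments. The sample size in Corollary 1 is large, and we do not know whether it is necessary. The proof of (9) uses a scalar confounder and Gaussian coordinates of $\mathbf b$. Whether a comparable equation identifies $\beta$ under several confounders remains open.
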